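# AN $n^{-1+\varepsilon}$ BERRY–ESSEEN THEOREM FOR HOMOGENEOUS SET-INDEXED U-PROCESSES OF INFINITE RANK

Claude

*Autonomous unpublished manuscript*

Let $h$ be a symmetric function of two observations whose distribution does not change when one observation is held fixed. The empirical measure of the values $h(\xi_i,\xi_j)$, centered and indexed by a VC class, is a degenerate U-process. Suppose every nontrivial indicator kernel built from $h$ has infinite rank. We prove that the probability of staying between two boundaries converges to its Gaussian chaos limit at rate $n^{-1+\varepsilon}$, uniformly over all boundaries that keep away from zero where the variance is small. The exponent 1 cannot be increased. The same upper bound holds for the distribution functions of Kolmogorov–Smirnov statistics. The assumptions are satisfied by interpoint distances of uniform samples on circles, spheres and tori. On the circle, no coupling of the sample paths has error of smaller order than $(n\log n)^{-1/2}$.

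*AMS subject classifications.* Primary 60F17; secondary 62E20.
*Key words and phrases.* Degenerate U-statistics, Gaussian chaos, boundary crossing, goodness-of-fit statistics, directional data.

## 1. Introduction.

A functional limit theorem supplies approximate critical values for a test, but it does not say how accurate they are. Nolan and Pollard (1988) proved such a theorem for degenerate U-processes and applied it to tests of uniformity based on interpoint distances. In this paper we show that their approximation is far more accurate than the usual $n^{-1/2}$. Up to a factor $n^\varepsilon$, it is as good as one would expect if the $n(n-1)/2$ distances were independent.

Let $\xi_1,\xi_2,\dots$ be independent, each with distribution $P$ on $X$. Let $h$ be a symmetric measurable map from $X\otimes X$ into a measurable space $Z$. We assume *homogeneity*: for some probability measure $\mu$,

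$$h(x,\xi_1)\text{ has distribution }\mu\text{ for every }x\text{ in }X. \tag{1}$$

For $\theta$ in $\mathscr L^2(\mu)$ put $f_\theta=\theta\circ h-\mu\theta$, and write $s(\theta)$ for the standard deviation of $\theta$ under $\mu$. (Sets stand for their indicator functions, and $\mathbb P$ denotes both probability and expectation.) Condition (1) says that every $f_\theta$ is degenerate. The operator $H_\theta$ on $\mathscr L^2(P)$ with kernel $f_\theta$ has Hilbert–Schmidt norm $s(\theta)$.

Let $\mathscr C$ be a VC class of subsets of $Z$, taken countable to avoid questions of measurability. Define

$$Y_n(C)=n^{-1}\sum_{1\le i\ne j\le n}f_C(\xi_i,\xi_j)\qquad\text{for }C\text{ in }\mathscr C.$$

By Theorem 7 of Nolan and Pollard (1988), $Y_n$ converges in distribution to the chaos

$$Q(C)=\sum_{\alpha,\beta}\langle H_Cw_\alpha,w_\beta\rangle\big(W(w_\alpha)W(w_\beta)-\delta_{\alpha\beta}\big),$$

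where $W$ is an isonormal process on $\mathscr L^2(P)$ and $\{w_\alpha\}$ is an orthonormal basis. Our second assumption is that

$$H_C\text{ has infinite rank for every measurable }C\text{ with }0<\mu C<1. \tag{2}$$

Both assumptions hold whenever $P$ and $h$ are invariant under a transitive action of a compact connected group. Under (1) and (2) we prove, for each $\varepsilon>0$, that

$$\sup_x\Big|\mathbb P\{\sup_{\mathscr C}|Y_n|\le x\}-\mathbb P\{\sup_{\mathscr C}|Q|\le x\}\Big|=O(n^{-1+\varepsilon}). \tag{3}$$

Theorem 16 gives the same bound for boundaries that vary with $C$, with no smoothness required, provided they keep away from zero where $s(C)$ is small. Over that family of boundaries the error is at least of order $n^{-1}$. We do not know whether the factor $n^\varepsilon$ can be removed, and our constants are not explicit.

For a single degenerate U-statistic, the rate $n^{-1+\varepsilon}$ is due to Götze (1979) and the rate $n^{-1}$ to Bentkus and Götze (1999), under conditions on the rank. Those results cover Cramér–von Mises statistics. They depend on the statistic being quadratic, which a supremum is not.

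For suprema, weak convergence has been studied by Silverman (1983) and Arcones and Giné (1993), and almost sure approximation by Dehling, Denker and Philipp (1987). The closest quantitative result is that of Cai and Hu (2026), on maxima of many degenerate U-statistics. They allow more general kernels than we do, and obtain the rate $n^{-1/8}$, up to logarithms, in Lévy distance. Under spectral conditions they also obtain bounds in Kolmogorov distance. For sums of independent vectors the best general rate over rectangles is of order $n^{-1/2}$; see Chernozhukov, Chetverikov and Koike (2023) and Chernozhukov, Chetverikov, Kato and Koike (2026). We know of no earlier bound of order $o(n^{-1/2})$ for the Kolmogorov–Smirnov statistic in (3), even on the circle. Proposition 18 shows that approximation of sample paths cannot reach (3).

The proof has three parts. First, after a small perturbation the process can come closest to the boundary at only a bounded number of sets. Second, this reduction to finite dimensions lets us apply Götze's symmetrization. It shows that a Brownian bridge of size $n^{-c}$, with $c$ arbitrarily small, can be added to the process and then removed by extrapolation, at almost no cost. Third, the smoothed probabilities can be compared by Lindeberg's method. The term of order $n^{-1/2}$ is an odd function of the data, and a second Lindeberg replacement removes it.

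## 2. Main results.

Assume (1) and (2) throughout. Because $f_{Z\setminus C}=-f_C$, we may suppose $\mathscr C$ closed under complements. Put $d(C,D)=\mu(C\triangle D)^{1/2}$. Fix $\gamma$ in $(0,1/100)$ and set

$$N=n^\gamma,\quad \sigma=n^{-1/2},\quad \delta=N^{30}/n,\quad \eta=N^{-8},\quad \rho=N^{-21},\quad \tau=N^4/n. \tag{4}$$

We take $n$ large. The constant implied by $\lesssim$ may depend on $P,h,\mathscr C,\gamma$ and on fixed integers, but never on $n$ or the boundary.

Call a quantity *negligible* if it is $O(n^{-K})$ for every $K$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. Write $U\prec u$ if $|U|\le n^cu$ w.o.p. for every $c>0$. Such bounds will be uniform in their parameters, so they hold simultaneously for polynomially many choices. The variables that we integrate have $\mathscr L^2$ norms bounded by powers of $n$, so events of negligible probability may be ignored in expectations.

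Let $W_1,\dots,W_n$ be independent isonormal processes, independent of the sample. Define $f_\theta(x,W_j)=W_j(f_\theta(x,\cdot))$ and
$$f_\theta(W_i,W_j)=\sum_{\alpha,\beta}\langle H_\theta w_\alpha,w_\beta\rangle W_i(w_\alpha)W_j(w_\beta).$$
A *hybrid* is a process
$$Y(\theta)=\frac2n\sum_{i<j}f_\theta(V_i,V_j),$$
where each $V_i$ is either $\xi_i$ or $W_i$, and the indices run over a fixed subset of $\{1,\dots,n\}$ with at least $n/2$ members.

Write $U_I$ for the contribution from pairs that meet a set $I$ of indices. Given the other variables, $U_{\{i\}}$ is centered and has the same covariance for both choices of $V_i$. Let $Y^G$ be the hybrid built from $W_1,\dots,W_n$. If $Q$ is built from $W=\sigma\sum_iW_i$, then
$$Q=Y^G+\Delta,\qquad \Delta=n^{-1}\sum_iQ_i,$$
where $Q_i$ is the chaos built from $W_i$. By hypercontractivity, $\Delta(\theta)\prec\sigma s(\theta)$ and $Q(\theta)\prec s(\theta)$.

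**LEMMA 5.** (i) *If $|\theta|\le1$, then $U_I(\theta)\prec(|I|/n)^{1/2}s(\theta)+1/n$. The variance of $U_{\{i\}}(\theta)$ given the other variables is $\prec\sigma^2s(\theta)^2$.*

(ii) *For $Y=Y_n$ and for $Y=Q$,* $\ \sup\{|Y(C)-Y(D)|:d(C,D)\le\delta\}\prec\delta$.

PROOF. Write $s=s(\theta)$. For fixed $x$, the terms of $\sum_jf_\theta(x,V_j)$ are independent and centered. Each is Gaussian or bounded by 2, and by (1) each has variance $s^2$. Every $\mathscr L^q$ norm of the sum is therefore $\lesssim n^{1/2}s+1$.

As elements of $\mathscr L^2(P)$, the terms either have norm exactly $s$ or are Gaussian with mean square norm $s^2$. Thus the norm of the sum has every $\mathscr L^q$ norm $\lesssim n^{1/2}s$. The square of that norm is the conditional variance of $\sum_{j\neq i}f_\theta(V_i,V_j)$. This proves (i) for $|I|=1$.

For general $I$, order the indices so that $I$ comes last. Then $U_I$ is a sum of $|I|$ martingale differences of the kind just treated. Its $\mathscr L^q$ norm is bounded by a multiple of the norm of the conditional square function plus the norm of the largest difference [Burkholder (1973), Theorem 21.1]. That gives (i).

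For (ii), let $E$ range over the sets $C\setminus D$ with $\mu E\le\delta^2$. With an independent sample $\{\xi_j'\}$, put
$$M=\sup_E\Big|\sum_{i\ne j}f_E(\xi_i,\xi'_j)\Big|,\qquad M'=\sup_E\sum_{i\ne j}\{h(\xi_i,\xi_j')\in E\}\le n^2\delta^2+M.$$
Symmetrize in each sample. By (1), this replaces the summands of $M$ by $\epsilon_i\epsilon_j'\{h(\xi_i,\xi_j')\in E\}$, with independent signs. The VC property leaves only polynomially many arrays of indicators. Hypercontractivity for Rademacher chaos then gives $\|M\|_q\lesssim(\log n)\|M'\|_q^{1/2}$, whence $\|M\|_q\lesssim n\delta\log n$. Decoupling bounds the norm of the corresponding one-sample supremum by a multiple of $\|M\|_q$ [de la Peña and Giné (1999), Theorem 3.1.1].

For $Q$, apply ordinary chaining. The increments are subexponential for $d$, and the covering numbers are polynomial. □

Assumption (2) enters only through the next lemma.

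**LEMMA 6.** *Fix $r$ and $R$. Let $\theta$ be a linear combination of at most $r$ members of $\mathscr C$, with $s(\theta)=1$. Let $\lambda_k$ be the eigenvalues of $H_\theta$, in order of decreasing modulus. Then, uniformly in $\theta$ and $\kappa>0$,*
$$\sum_{k>R}\lambda_k^2\gtrsim1\qquad\text{and}\qquad\prod_k(1+\lambda_k^2/\kappa^2)^{-1/2}\lesssim\kappa^R.$$

PROOF. Suppose the sum tends to zero along a sequence $\theta_l$, which we center. Each $\theta_l$ is constant on the $2^r$ atoms generated by its sets. By total boundedness of $\mathscr C$, we may assume that each atom converges in $\mathscr L^1(\mu)$.

On an atom with positive limiting mass the values of $\theta_l$ stay bounded. An atom whose mass tends to zero contributes $o(1)$ to $\mu|\theta_l|$, by Cauchy–Schwarz. Along a subsequence, therefore, $\theta_l$ converges in $\mathscr L^1(\mu)$ to a centered simple function $\theta$.

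By (1) and Schur's test, the operator with kernel $\phi\circ h$ has norm at most $\mu|\phi|$. Hence $H_{\theta_l}\to H_\theta$ in operator norm. The limit has rank at most $R$ and norm at least $R^{-1/2}$, so $\theta$ has a level set $C$ with $0<\mu C<1$. The indicator of $C$ is a polynomial in $\theta$, and pointwise products of bounded kernels of finite rank have finite rank. This contradicts (2).

If the sum is at least $c$, then the $R$th elementary symmetric function of the $\lambda_k^2$ is at least $c^R/R!$. The second bound follows. □

The next estimate uses the symmetrization of Götze (1979). We need it to be uniform over kernels that may live on very small sets.

**LEMMA 7.** *Fix $r$. Let $N^6\le m\le n$, and let $V_1,\dots,V_m$ be all observations or all Gaussian. Let $\theta$ be a linear combination of at most $r$ members of $\mathscr C$, with $|\theta|\le N^{-2}$ and $ms(\theta)\ge N^2$. Then*
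$$\varphi=\mathbb P\exp\Big(\mathrm i\sum_{i<j\le m}f_\theta(V_i,V_j)+\mathrm i\sum_{i\le m}\psi_i(V_i)\Big)$$
*is negligible, uniformly over real measurable functions $\psi_i$.*

PROOF. Put $s=s(\theta)$ and $p=\lfloor\min(m/2,(Ns)^{-2})\rfloor$, so that $p\ge N$. With independent copies $V_i'$ define
$$g=\sum_{i\le p}\big(f_\theta(V_i,\cdot)-f_\theta(V_i',\cdot)\big),$$
a centered element of $\mathscr L^2(P)$. Apply Cauchy–Schwarz to the expectation over $V_{p+1},\dots,V_m$, then expand the square. This gives
$$|\varphi|^2\le\mathbb P|\chi(g)|^{m/2},$$
where $\chi(g)=Pe^{\mathrm ig}$ for observations and $\chi(g)=\exp(-\|g\|^2/2)$ in the Gaussian case.

We claim that $\|g\|\ge\kappa p^{1/2}s$ w.o.p., for $\kappa=N^{-1/8}$. It suffices to show that
$$\mathbb P\exp\big(-\|g\|^2/(2\kappa^2ps^2)\big)$$
is negligible. In the Gaussian case this is immediate from Lemma 6.

For observations, let $\phi$ be one summand of $g/s$. It is symmetric, has norm at most 2, and has covariance operator $2H_\theta^2/s^2$. With $G$ an independent isonormal process, the last expectation equals
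$$\mathbb P\Big[\mathbb P_\phi\cos\big(G(\phi)/(\kappa p^{1/2})\big)\Big]^p.$$
Put $v_k=\mathbb P_\phi G(\phi)^k$. All moments of $v_4$ are bounded, so $v_4\le p^{1/2}\le\kappa^4p$ w.o.p. On that event the bracket is nonnegative. The inequality $\cos x\le1-x^2/2+x^4/24$ bounds its $p$th power by $\exp(1-v_2/(2\kappa^2))$. Lemma 6 shows that this bound has negligible expectation, which proves the claim. Consequently, w.o.p.,
$$m\|g\|^2\gtrsim\kappa^2\min(m^2s^2,\,m/N^2)\ge N^3.$$

That settles the Gaussian case. For observations, Bernstein's inequality gives $g(x)\prec1/N$ for each $x$. Hence $Pg^4\le\|g\|^2/N+n^{-2}$ w.o.p., and then
$$|Pe^{\mathrm ig}|^2\le1-\|g\|^2+Pg^4\le1-\tfrac12\|g\|^2.\qquad\square$$

From now on $T$ is a subset of $\mathscr C$ whose members are at least $\delta$ apart, and $b$ is a vector in $\mathbb R^T$. The VC property gives $|T|\le n^{A}$ for a constant $A$.

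We show that a hybrid seldom has many separated near-maxima. Let $T_*$ be the closed ball in $T$ with center $C_*$ and radius $\ell$, where $\delta\le\ell\le1$. For $y$ in $\mathbb R^T$ put $z_C=(y_C-y_{C_*}-b_C)/\ell$, and define
$$\Gamma(y)=r_0\max_{C\in T_*}z_C-\max_S\sum_{C\in S}z_C.$$
Here $S$ runs over the subsets of $T_*$ that have $r_0$ members, all at least $\ell/N$ apart. If there is no such subset, put $\Gamma=\infty$.

**LEMMA 8.** *For each $K$ there is an $r_0$ such that $\mathbb P\{\Gamma(Y)\le2r_0\eta\}\lesssim n^{-K}$, uniformly over hybrids, balls and vectors $b$.*

PROOF. Choose an integer $k\ge K/\gamma$, and put $r_1=2^k+1$ and $r_0=8r_1^2$.

We begin with a fact about sets. Among any $r_1$ sets at mutual distances at least $t$, there are $C_0,\dots,C_k$ for which
$$s\Big(\sum_{j=1}^k c_j(C_j-C_0)\Big)\gtrsim t|c|\qquad\text{for all }c\text{ in }\mathbb R^k.$$
Indeed, the atoms of mass at least $2^{-r_1}t^2$ distinguish all the sets. Restricted to these atoms, the sets become $r_1$ distinct vectors of zeros and ones. An affine space of dimension $k$ contains at most $2^k$ such vectors. Some $k$ differences are therefore linearly independent modulo constants. Only finitely many matrices can arise, which gives the uniform lower bound.

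*The Gaussian case.* Suppose all the $V_i$ are Gaussian. We prove that
$$\mathbb P\{\Gamma(Y)<w\}\lesssim(N^7w)^k+n^{-K}\qquad\text{for }w>0. \tag{9}$$

For fixed $n$, the finitely many operators $H_C$ can be approximated in Hilbert–Schmidt norm by their compressions to one finite dimensional space. For any fixed $R$, the bounds of Lemma 6 survive a close enough approximation. We may thus treat $Y$ as a function of a finite dimensional standard Gaussian vector $g$.

Each $z_C$ is then a quadratic form plus a constant. Its Hessian $M_C$ has zero trace and Hilbert–Schmidt norm at most 2. Its gradient $a_C=M_Cg$ satisfies $|a_C|\le N$ and $|\langle a_C,g\rangle|\le N$ w.o.p. Also, outside an event of probability $\lesssim n^{-K}$,
$$|\nabla Y(\theta)|\ge s(\theta)/N\quad\text{for all }\theta\text{ spanned by }k+1\text{ members of }T. \tag{10}$$

To see this, project the gradient on the directions that move all the $W_i$ equally. That gives $|\nabla Y(\theta)|\ge\frac12\|H_\theta\overline W\|$, where $\overline W$ is the standardized sum of the $W_i$ present. For fixed $\theta$ with $s(\theta)=1$, Lemma 6 shows that $\|H_\theta\overline W\|\le4/N$ has probability $\lesssim N^{-R}$. On each span the map $\theta\mapsto H_\theta\overline W$ has norm $\prec1$. Take $R$ large and use a union bound over $n^{-1}$-nets of the unit spheres of the spans.

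Next we separate the ball into cells. Lemma 3.1 of Mendel and Naor (2007) provides, for a metric space with $p$ points and any $t>0$, a random partition into cells of diameter at most $t$. For $t'\le t/8$, each given ball of radius $t'$ lies within one cell with probability at least $p^{-16t'/t}$.

Use this partition of $T_*$ with $t=\ell/(2N)$ and $t'=t/N$, and delete every point whose $t'$-ball is cut. Distinct cells are now more than $t'$ apart. With probability at least $\frac12$, all the members of a given $S$ survive, necessarily in distinct cells. It therefore suffices to fix the cells and bound the probability of the following event $\mathscr E$: the preceding bounds on gradients hold, and $r_0$ cells have maxima of $z$ within $w$ of the largest cell maximum.

With $w'=w/(1+\log|T|)$, define for the cells $J$
$$m_J=w'\log\sum_{C\in J}e^{z_C/w'},\qquad \Lambda=w\log\sum_Je^{m_J/w}.$$
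Let $\pi$ choose a cell with probability proportional to $e^{m_J/w}$, then a member of that cell with probability proportional to $e^{z_C/w'}$. Write $\Sigma$ for the covariance of $a_C$ under $\pi$, and $M=\sum\pi_CM_C$. Differentiation and the law of total covariance give
$$\nabla\Lambda=\sum\pi_Ca_C,\qquad\nabla^2\Lambda\ge M+\Sigma/w.$$

On $\mathscr E$ every cell has $\pi$-probability at most $e^2/r_0$. Thus $r_1$ independent draws from $\pi$ fall in distinct cells with probability at least $\frac12$. When they do, the fact about sets and (10) provide $k+1$ draws whose gradient differences have Gram determinant $\gtrsim N^{-6k}$.

By the Cauchy–Binet formula, the expected Gram determinant for $k+1$ independent draws equals $(k+1)!$ times the $k$th elementary symmetric function of the eigenvalues of $\Sigma$. That symmetric function is therefore $\gtrsim N^{-6k}$ on $\mathscr E$.

The map $\Phi(g)=g+\nabla\Lambda(g)/N$ is the gradient of a strictly convex function, so it is one-to-one. Because $M$ has zero trace and bounded Hilbert–Schmidt norm, $\det(I+M/N)\gtrsim1$. On $\mathscr E$ the Jacobian of $\Phi$ is thus at least
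$$\det(I+M/N)\,\det\big(I+\Sigma/(2Nw)\big)\gtrsim(N^7w)^{-k}.$$
Also on $\mathscr E$, the Gaussian density at $\Phi(g)$ is at least $e^{-2}$ times the density at $g$. Since $\Phi(\mathscr E)$ has Gaussian measure at most one, (9) follows.

*General hybrids.* Fix the index set, and let $p(w)$ be the largest value of $\mathbb P\{\Gamma(Y)\le w\}$ among its hybrids. Consider $w$ between $\eta$ and a constant multiple of $\eta$.

Replace both maxima in $\Gamma$ by $\beta^{-1}\log\sum\exp(\beta\,\cdot)$, with $\beta=N^9$. This changes $\Gamma$ by $o(\eta)$. Composition with a smooth cutoff at scale $w$ produces a function $\Theta$ with
$$\{\Gamma\le w\}\le\Theta\le\{\Gamma<2w\}.$$

For a vector $u$ put $\bar u_C=(u_C-u_{C_*})/\ell$ on $T_*$. If $\beta\max|\bar u|\le1$, then for $0\le t\le1$,
$$\Big|\frac{d^3}{dt^3}\Theta(y+tu)\Big|\lesssim\beta^3\max|\bar u|\ \sum_Cq_C(y)\,\bar u_C^2\ \{\Gamma(y)\le3w\}.$$
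The nonnegative weights $q_C(y)$ have bounded sum. They come from the two exponential sums evaluated at $y$. The bound holds because the derivatives of the logarithm of an exponential sum are cumulants, and the weights change by bounded factors along the segment.

Replace the observations by Gaussians one at a time. At each step take $u=U_{\{i\}}$ and let $y$ be the rest of the hybrid. The first two Taylor terms have the same expectation for both choices of $V_i$. Lemma 5 gives $\max|\bar u|\prec N^{-30}$, and each $\bar u_C$ has conditional variance $\prec1/n$. Moreover, $\mathbb P\{\Gamma(y)\le3w\}$ is at most $p(4w)$ plus a negligible term. Summing over the steps and using (9), we get
$$p(w)\lesssim n^{-K}+N^{-1}p(4w).$$
Iterate $k$ times, starting from $w=2r_0\eta$. □

The change of variables in this proof is a relative of Nazarov's (2003) argument for Gaussian surface area. Fang, Koike, Liu and Zhao (2023) used bounds of that kind for faces of higher codimension. Smoothed maxima appear in Chernozhukov, Chetverikov and Kato (2013), and iterated comparison of small probabilities is familiar from random matrix theory [Erdős and Xu (2023)].

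For $u$ in $\mathbb R^T$ put $\|u\|_d=\max_{C\ne D}|u_C-u_D|/d(C,D)$. Define the set of *candidates*
$$\mathscr K(y)=\{C\in T:\ y_D-b_D\le y_C-b_C+\eta\,d(C,D)\text{ for all }D\text{ in }T\}.$$
If $\|u\|_d\le\eta$, then the maximum of $y+u-b$ is attained in $\mathscr K(y)$.

**COROLLARY 11.** *For each $K$ there is an $r$ such that $\mathbb P\{|\mathscr K(Y)|>r\}\lesssim n^{-K}$ for every hybrid.*

PROOF. Apply Lemma 8, with $K+A$ in place of $K$, to all balls with radii $1,N^{-1},N^{-2},\dots$ not smaller than $\delta$. A candidate in a ball has $z_C$ within $2\eta$ of the maximum over that ball. Outside the exceptional event, the candidates in each ball of radius $\ell$ are therefore covered by fewer than $r_0$ balls of radius $\ell/N$. After at most $1+1/\gamma$ steps the balls are singletons. □

Fix the $r$ that corresponds to $K=12A+20$. Let $B$ be a $\mu$-Brownian bridge, and let $\zeta$ be a standard Gaussian vector in $\mathbb R^T$. Take them independent of each other and of everything else. For $l=0,1,2,\dots$ define
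$$F_l(y)=\mathbb P\{y_C+l^{1/2}\rho B(C)+\tau\zeta_C\le b_C\text{ for all }C\text{ in }T\}.$$
The small noise $\tau\zeta$ serves to blur the lattice on which $Y_n$ lives. The much larger noise $\rho B$ can be removed by Richardson extrapolation.

**LEMMA 12.** *There is a fixed integer $L$ such that, for $Y=Y_n$ and for $Y=Q$,*
$$\Big|\sum_{l=0}^L(-1)^l\binom Ll\,\mathbb PF_l(Y)\Big|\lesssim n^{-2}.$$

PROOF. Let $I$ consist of the first $m=\lceil n/N^{18}\rceil$ indices. Write $Y=Y'+U$, where $Y'$ is the hybrid built from the indices outside $I$. Thus $U=U_I$ when $Y=Y_n$, and $U=U_I+\Delta$ when $Y=Q$. By Lemma 5 and (4),
$$\|U+l^{1/2}\rho B+\tau\zeta\|_d\prec N^{-9}.$$
With error $\lesssim n^{-2}$ we may therefore replace $T$ by $\mathscr K=\mathscr K(Y')$ and assume $|\mathscr K|\le r$.

Condition on the variables outside $I$, which fixes $\mathscr K$. The alternating sum is now the mass given to an orthant by a signed measure on $\mathbb R^{\mathscr K}$. Its Fourier transform is
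$$\varphi(\lambda)\,\big(1-e^{-\rho^2v(\lambda)^2/2}\big)^L\,e^{-\tau^2|\lambda|^2/2},$$
where $v(\lambda)=s(\sum\lambda_CC)$ and $\varphi$ is the conditional characteristic function of $Y$.

The region $|\lambda|>N/\tau$ contributes a negligible amount to the integral of the modulus. In the remaining region there are two cases.

If $v(\lambda)\le N^{20}$, the middle factor is at most $N^{-2L}$.

If $v(\lambda)>N^{20}$, put $\theta=(2/n)\sum\lambda_CC$. Then $|\theta|\le2r^{1/2}N^{-3}$ and $ms(\theta)\ge N^2$, so Lemma 7 makes $\varphi(\lambda)$ negligible. The cross terms, and the terms of $\Delta$, are absorbed in the $\psi_i$.

The signed measure therefore has a density of modulus $\lesssim n^rN^{-2L}$. Its total variation outside $[-n,n]^{\mathscr K}$ has negligible expectation. Choose $L\ge(r+1)/\gamma$. □

**LEMMA 13.** *Suppose $s(C)\ge N^{-10}$ for all $C$ in $T$. For $1\le l\le L$ and every constant $x$,*
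$$|\mathbb PF_l(Y_n)-\mathbb PF_l(Q)|\lesssim N^{141}/n,\qquad|\mathbb PF_l(Q+x)-\mathbb PF_l(Q)|\lesssim N^{31}|x|+n^{-2}.$$

PROOF. Write $F$ for $F_l$. Its partial derivatives of order $k$ are $\tau^{-k}$ times expectations of an indicator multiplied by a Hermite polynomial in $\zeta$. For $k\le6$ their absolute values have sum $\lesssim n^{6A+6}$. By the choice of $r$, the event that a hybrid has more than $r$ candidates contributes $\lesssim n^{-3}$ to each remainder below. We ignore it.

*Bounds on derivatives.* Suppose $\mathscr K=\mathscr K(y)$ has at most $r$ members. Let $F^{\mathscr K}$ be defined like $F$, but with constraints only on $\mathscr K$. At any $y'$ with $\|y'-y\|_d\le\eta/2$, the two defining events agree w.o.p. At such points $F$ and $F^{\mathscr K}$, and their derivatives, differ negligibly.

Each coordinate of the noise has standard deviation at least $N^{-31}$. Hence $F^{\mathscr K}$ has Lipschitz constant $\lesssim N^{31}$ for the supremum norm. Taking $y=Y^G$, and recalling that $\|\Delta\|_d\prec\sigma$, we obtain the second assertion.

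Let $E_0$ be an atom of largest mass in the algebra generated by $\mathscr K$, and let $E$ run over the other atoms. Put $e_E(C)=\{E\subseteq C\}-\{E_0\subseteq C\}$. Each perturbation $u$ that we use is an additive set function with $u(Z)=0$, so $u=\sum_Eu(E)e_E$ on $\mathscr K$. Define
$$|u|_1=\sum_E|u(E)|,\qquad|u|_*=\sum_E\frac{|u(E)|}{(\mu E)^{1/2}+1/n}.$$

The shift $e_E$ can be absorbed in $\tau\zeta$, with Cameron–Martin norm $\lesssim1/\tau$. If $\mu E>0$, it can instead be absorbed in $\rho B$, by means of the function $E/\mu E-E_0/\mu E_0$, with norm $\lesssim\rho^{-1}(\mu E)^{-1/2}$. The smaller norm is $\lesssim N^{21}/((\mu E)^{1/2}+1/n)$.

Split the noise into two independent, identically distributed halves. Use the Lipschitz bound from one half for the first derivative, and integrate by parts against the other half for the remaining derivatives. For $k\le6$ this gives, at every point,
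$$|D^kF^{\mathscr K}[u_1,\dots,u_k]|\lesssim N^{140}\,|u_1|_1\,|u_2|_*\cdots|u_k|_*. \tag{14}$$
By symmetry, any one of the arguments may take the place of $u_1$.

Let $u$ be the change in a hybrid $y$ when one new variable is added. Split it as $u^++u^-$, where $u^-$ collects the terms $u(E)e_E$ with $\mu E<1/n$. Write $\mathbb P_0$ for expectation given the variables in $y$. There are only polynomially many possible atoms, so Lemma 5 gives
$$|u|_1\prec\sigma,\quad|u|_*\prec1,\quad\mathbb P_0|u|_*^2\prec\sigma^2,\quad|u^+|_*\prec\sigma,\quad|u^-|_1\prec\sigma^2. \tag{15}$$
Also $\|u\|_d\prec N^{-30}$. Thus (14), with $\mathscr K=\mathscr K(y)$, controls the derivatives of $F$ along the whole segment from $y$ to $y+u$.

*The first replacement.* Replace $\xi_i$ by $W_i$, for $i=1,\dots,n$ in turn. Let $y_i$ be the current hybrid without index $i$, and expand $F(y_i+u)$ to third order. By (14), the remainder is at most a multiple of
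$$N^{140}\big(|u^+|_*^3|u|_1+|u^-|_1|u|_*^3\big).$$
By (15), its expectation is $\lesssim N^{141}\sigma^4$.

The terms of order at most two agree in expectation for the two choices of $V_i$. For $W_i$, the cubic term has expectation zero. Writing $u_i$ for the contribution of $\xi_i$, we have
$$\mathbb PF(Y_n)-\mathbb PF(Y^G)=\tfrac16\sum_i\mathbb P\Psi_i+O(N^{141}/n),\qquad\Psi_i=D^3F(y_i)[u_i,u_i,u_i].$$

*The second replacement.* If all the variables other than $\xi_i$ were Gaussian, then $\mathbb P\Psi_i$ would vanish, because reversing their signs fixes $y_i$ and reverses $u_i$. So replace the remaining observations $\xi_j$, $j\ne i$, one at a time.

At such a step write $y_i=y+v$ and $u_i=u+w$. Here $y$ omits both indices, $u$ and $v$ are the separate contributions of $\xi_i$ and $V_j$, and $w(C)=(2/n)f_C(\xi_i,V_j)$. Under $\mathbb P_0$ the vectors $u$ and $v$ are independent, and both satisfy (15). Also
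$$|w|_1\prec\sigma^2,\qquad\mathbb P_0|w|_*^2\lesssim\sigma^4.$$

Given everything except $V_j$, the pair $(v,w)$ is centered and has the same covariance for both choices of $V_j$. The error of the step is therefore controlled by the third derivative, for $0\le t\le 1$, of
$$t\mapsto D^3F(y+tv)[u+tw,\,u+tw,\,u+tw].$$
Each term of that derivative has $p$ arguments $w$, $3-p$ arguments $u$, and between $3-p$ and 3 arguments $v$. Apply (14) and discard surplus factors $|v|_*\prec1$. Apart from the factor $N^{140}$, we are left with the following bounds:

$$\begin{aligned}
p=0:&\quad|u^+|_*^3\,|v|_1|v|_*^2+|u^-|_1|u|_*^2|v|_*^2,\\
p=1:&\quad|w|_1|u|_*^2|v|_*^2,\\
p=2:&\quad|w|_1|w|_*|u|_*|v|_*,\\
p=3:&\quad|w|_1|w|_*^2.
\end{aligned}$$

Each has expectation $\lesssim N\sigma^6$. This follows from (15) and conditional independence, together with Cauchy–Schwarz when $p=2$. Summation over the $n^2$ pairs $(i,j)$ gives $\sum_i|\mathbb P\Psi_i|\lesssim N^{141}/n$.

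*The diagonal.* Use (14), with the candidates of $Y^G$, on the segment from $Y^G$ to $Q=Y^G+\Delta$. Both $|\Delta|_1$ and $|\Delta|_*$ are $\prec\sigma$, so
$$\mathbb PF(Y^G)=\mathbb PF(Q)-\mathbb P\,DF(Q)[\Delta]+O(N^{141}/n).$$
The conditional expectation of $\Delta$ given $W=\sigma\sum W_i$ is $Q/n$. The middle term therefore equals $n^{-1}\mathbb P\,DF(Q)[Q]$, which is $O(N^{141}/n)$ by (14). □

**THEOREM 16.** *Let $\mathscr C$ be a countable VC class, and suppose* (1) *and* (2) *hold. For $c>0$, let $\mathscr B(c)$ consist of all pairs of functions $a,b$ from $\mathscr C$ to $[-\infty,\infty]$ such that $a(C)\le-c$ and $b(C)\ge c$ whenever $s(C)<c$. Put*
$$R_n=\sup_{\mathscr B(c)}\big|\mathbb P\{a\le Y_n\le b\text{ on }\mathscr C\}-\mathbb P\{a\le Q\le b\text{ on }\mathscr C\}\big|.$$
*Then $R_n=O(n^{-1+\varepsilon})$ for every $\varepsilon>0$. If some member of $\mathscr C$ has $s(C)\ge c$, then $R_n\ge1/(4n+4)$.*

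PROOF. A lower boundary for $C$ is an upper boundary for its complement, so consider only the event $\{Y\le b\}$. We prove the upper bound under the weaker requirement that $b(C)\ge N^{-9}$ whenever $s(C)<N^{-9}$.

Choose a maximal $\delta$-separated subset of $\mathscr C$, and assign each $C$ to a member $D$ within distance $\delta$. Let $b_D$ be the infimum of $b(C)$ over the sets assigned to $D$. If some $b_D=-\infty$, both probabilities vanish. Discard each $D$ with $b_D=\infty$.

If $s(D)<N^{-10}$, then $b_D\ge N^{-9}$, whereas $Y_n$ and $Q$ are $\prec N^{-10}$ uniformly on the sets assigned to $D$. Discard these $D$ as well, at negligible cost. Let $T$ consist of the remaining sets. If it is empty, there is nothing more to prove.

Put $\omega=N\delta=N^{31}/n$. By Lemma 5(ii), for $Y=Y_n$ and for $Y=Q$,
$$\mathbb PF_0(Y+\omega)\le\mathbb P\{Y\le b\text{ on }\mathscr C\}\le\mathbb PF_0(Y-\omega),$$
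up to negligible terms. Apply Lemmas 12 and 13, with the boundaries shifted by $\pm\omega$. For both choices of $Y$, the two outer expressions lie within $O(N^{141}/n)$ of the single number
$$\sum_{l=1}^L(-1)^{l+1}\binom Ll\,\mathbb PF_l(Q).$$
Take $\gamma\le\varepsilon/141$.

For the lower bound, constrain only one set $C$ with $s(C)\ge c$. The variable $Y_n(C)$ is centered, has variance at most $\frac12$, and lives on a lattice of span $2/n$. It therefore has an atom in $[-1,1]$ of mass at least $1/(2n+2)$. The variable $Q(C)$ has no atoms. □

For constant boundaries the restriction near zero can be dropped.

**COROLLARY 17.** *Under* (1) *and* (2)*, the bound* (3) *holds for every countable VC class.*

PROOF. Suppose $\mathscr C$ has only finitely many members modulo $\mu$-null sets. Discard those with $s(C)=0$, on which both processes vanish, and apply Theorem 16 with $c$ small.

Otherwise, the proof of Theorem 16 covers all $x\ge N^{-9}$. Apply Lemma 8 with $K=2$, $b=0$, $\ell=1$ and $T$ a maximal $\delta$-separated set. For large $n$, this $T$ contains $r_0$ sets at least $1/N$ apart. If $\sup|Y_n|\le N^{-9}$, then $\Gamma(Y_n)\le2r_0\eta$, an event of probability $\lesssim n^{-2}$. Both distribution functions are thus $O(n^{-1+\varepsilon})$ at $N^{-9}$, and hence at every smaller $x$. □

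Some condition on the rank is needed. If $P$ is uniform on $\{-1,1\}$, $h(x,y)=xy$ and $C=\{1\}$, then (1) holds, but $Y_n(C)$ has atoms of order $n^{-1/2}$.

Directional data supply examples where both assumptions are automatic. Let a compact connected group act continuously and transitively on a compact metric space $X$. Let $P$ be the invariant probability measure, and let $h$ be symmetric and invariant. Condition (1) is clear.

To check (2), note that the map $x\mapsto\{h(x,\cdot)\in C\}$ is continuous into $\mathscr L^2(P)$, by continuity of translations. If $H_C$ had finite rank, the image would lie in a finite dimensional space. Such a space contains only finitely many indicator functions, so by connectedness the map would be constant. Averaging over $x$ would identify its value with the constant function $\mu C$, which forces $\mu C$ to be 0 or 1.

Corollary 17 therefore covers the Kolmogorov–Smirnov statistic for the interpoint distances of uniform samples on circles, tori and spheres [Silverman (1978)]. Half-lines with rational endpoints give the full supremum, by right continuity. Intervals give the analogue of Kuiper's statistic. On a torus, taking $h(x,y)$ to be $x-y$ up to sign gives second-order statistics of the kind studied by Ripley (1976), indexed by any countable VC class of symmetric sets.

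The circle, which was the example of Nolan and Pollard (1988), also shows that the accuracy of these probabilities is not shared by the sample paths. The argument is a counting one, in the spirit of Beck (1985).

**PROPOSITION 18.** *Let $P$ be uniform on the circle, let $h$ be arc distance, and index the processes by the intervals $[0,t]$, $0\le t\le\pi$. There is a $c>0$ such that, for every sequence of couplings,*
$$\mathbb P\Big\{\sup_t|Y_n(t)-Q(t)|\le c\,(n\log n)^{-1/2}\Big\}\to0.$$

PROOF. In $\mathscr L^2[0,\pi]$,
$$Y_n(t)=\sum_{k\ge1}\frac{2\sin kt}{\pi k}(I_k-1),\qquad Q(t)=\sum_{k\ge1}\frac{2\sin kt}{\pi k}(E_k-1),$$
where $I_k=n^{-1}|\sum_je^{\mathrm ik\xi_j}|^2$ and the $E_k$ are independent standard exponential variables.

Put $M=\lceil10n\log n\rceil$. If the supremum distance is at most $M^{-1/2}/50$, then Parseval's identity places $(E_k)_{k\le M}$ within $0.05M^{1/2}$ of $(I_k)_{k\le M}$.

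Rounding the observations to a grid of mesh at most $1/(40Mn)$ changes each of these $I_k$ by at most $0.05$. The vector $(E_k)_{k\le M}$ must then lie in one of at most $(300Mn)^n$ fixed balls of radius $0.1M^{1/2}$. Its density is at most one, and each ball has volume at most $(2\pi e/100)^{M/2}\le2^{-M}$. Finally, $(300Mn)^n2^{-M}\to0$. □
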